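# Square-Root Evaluation Bounds for Large Partially Separable Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization, over a known convex set, of a sum of $m$ bounded convex element functions that each depend on a fixed number $d$ of variables. Cost is measured in rounds. In a round each element may be evaluated once, at any point of its domain, and all other computation is free. We show that a deterministic Newton method that uses only element values reaches accuracy $\epsilon$ in $O(\sqrt m\,\log(m/\epsilon))$ rounds, with a constant that depends only on $d$. We also show that no exponent below $1/2$ is valid for all $d$. For $d\ge7$ there are linearly-constrained problems with smooth, strongly convex elements on which every randomized method needs $m^{1/2-2/(d-2)-o(1)}$ rounds, even if it receives derivatives of all orders.

## 1 Introduction

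We consider the number of evaluations needed to solve the problem

$$\min\{f(x):x\in\Omega\},\qquad f(x)=\sum_{i=1}^m f_i(x_i), \tag{1.1}$$

where each *element* $f_i:X\to[0,1]$ is a continuous convex function on the cube $X=[-1,1]^d$, and $\Omega$ is a closed convex subset of $X^m$ that contains an interior point of $X^m$. The set $\Omega$ is known, while the elements are available only through evaluations. After scaling, this formulation includes the bound-constrained partially separable problems [10, 6] with convex elements,

$$\min\Big\{\sum_{i=1}^m f_i(U_iz):l\le z\le u\Big\}, \tag{1.2}$$

since we can take for $\Omega$ the image of the box under $z\mapsto(U_1z,\dots,U_mz)$.

We are interested in the case where $d$ is fixed and $m$ is large. A *round* consists of at most one evaluation of each element. The $m$ arguments may be any points of $X$; they need not form a vector in $\Omega$. An evaluation of $f$, with or without derivatives, thus counts as one round. We do not count the work done between rounds.

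The question comes from the work of Lin and Moré [15]. They prove superlinear convergence of a trust region Newton method over any polyhedron, by arguments that do not depend on how the polyhedron is represented. They close with the expectation that Newton's method will gain on limited-memory methods as problems become larger, because its iteration count tends to increase slowly with the dimension. An asymptotic theory cannot say how slowly. For (1.1) the Hessian matrix is block diagonal and cheap to obtain, so we ask how slowly the count can grow for the best possible method.

We obtain two main results. The first is an *upper bound*. A deterministic method finds a feasible point within $\epsilon$ of the optimal value in $O(\sqrt m\,\log(m/\epsilon))$ rounds, and uses $O(m\log(m/\epsilon))$ element values in all. The constants depend only on $d$. In particular, the bound is independent of the number of constraints and requires no smoothness.

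The second result is a *lower bound*. Let $d\ge7$ and $0<\gamma<1/2-2/(d-2)$. For large $m$ there is a polytope $\Omega$ on which every randomized method needs more than $m^\gamma$ rounds to reach an accuracy that depends only on $d$. The elements are smooth and strongly convex, and the method may use derivatives of all orders or solve subproblems on the elements exactly. Hence the optimal exponent of $m$ tends to $1/2$ as $d$ increases. We do not determine this exponent for any fixed $d$, and the lower bound uses general linear constraints rather than bounds.

The best previous bounds that we know on the number of rounds, among those logarithmic in $1/\epsilon$, are linear in $m$. Cutting plane methods need $O(md\log(m/\epsilon))$ subgradients of $f$ [18]. Dong, Jiang, Lee, Padmanabhan, and Ye [8] show that a nearly linear number of *element* subgradients suffices, and that this total is nearly optimal, but they do not give a sublinear bound on the number of rounds. Interior-point methods need about $\sqrt m$ iterations [19], also within decomposition schemes [20]. They require derivatives of a self-concordant barrier for each element, which evaluations of $f_i$ do not supply.

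For general convex functions of $n$ variables, Nemirovski [17] and Bubeck, Jiang, Lee, Li, and Sidford [4] prove lower bounds of about $n^{1/3}$ and $n^{1/2}$ parallel rounds. See [7] for extensions and [2] for methods that use higher derivatives. These constructions hide directions that involve all the variables, so they do not apply when the Hessian matrix is known to be block diagonal.

Section 2 describes a central path in terms of means and covariances of densities attached to the elements. This is the path of the entropic barrier of Bubeck and Eldan [3], which Abernethy and Hazan [1] related to simulated annealing [11].

In Section 3 we show that the path can be followed when these moments are known only to a fixed relative accuracy. Section 4 shows that such estimates cost a bounded number of evaluations, and proves the upper bound.

Section 5 constructs the polytope for the lower bound. Its vertices are described by polynomials placed on a tree, and each vertex is exposed by a sum of linear functions that can be concealed in the elements. Section 6 proves the lower bound.

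## 2 Central Paths

We write $\|v\|_A=\langle v,Av\rangle^{1/2}$ for a positive definite matrix $A$. As in [15], the face of $\Omega$ exposed by $-s$ is

$$E[-s]=\{x\in\Omega:\langle s,y-x\rangle\ge0\text{ for all }y\in\Omega\}.$$

For $t\ge0$ and $s_i\in\mathbb R^d$, let $\mu_i(t,s_i)$ and $C_i(t,s_i)$ be the mean and covariance matrix of the probability density on $X$ proportional to

$$\exp\big(\langle s_i,y\rangle-tf_i(y)\big). \tag{2.1}$$

The central path is defined by the conditions $x\in E[-s]$ and $x_i=\mu_i(t,s_i)$ for all $i$.

We need the following properties of log-concave densities.

* If $Z\in\mathbb R^k$ has density $e^{-V}$ with $V$ convex, then $\mathbb E\,V(Z)\le\inf V+k$ and $\operatorname{Var}V(Z)\le k$; see [9].
* A nonzero linear function of $Z$ is log-concave. A real log-concave variable with mean $0$ and variance $1$ has density at most $1$ and is positive with probability at least $1/e$ [16, Section 5]. Its third moment is at most $2$ in absolute value [3].

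We apply these properties on the epigraph of an element. Fix $i$, let $t>0$, and set $\theta=(s_i,-t)$. Let $Z$ have density proportional to $\exp\langle\theta,z\rangle$ on

$$K=\{(y,w):y\in X,\ w\ge f_i(y)\},$$

and let $\bar z$ and $\Sigma$ be its mean and covariance matrix. The first $d$ components of $Z$ have the density (2.1). Thus $C_i$ is the leading block of $\Sigma$, and

$$\|a\|_{C_i^{-1}}=\min_{b\in\mathbb R}\|(a,b)\|_{\Sigma^{-1}}. \tag{2.2}$$

The first property gives

$$-\langle\theta,\bar z\rangle\le\min_{y\in X}\{tf_i(y)-\langle s_i,y\rangle\}+d+1,\qquad \|\theta\|_\Sigma\le\sqrt{d+1}. \tag{2.3}$$

The second shows that $\sup_{z\in K}\langle v,z-\bar z\rangle\ge\|v\|_\Sigma/e$ for all $v$. Since $K$ is closed and convex,

$$\|z-\bar z\|_{\Sigma^{-1}}\le1/e\quad\Longrightarrow\quad z\in K. \tag{2.4}$$

Our first result describes how the moments respond to a change in the parameters. We omit the index $i$.

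**Lemma 2.1** *Let $t>0$ and $h\ge0$. Let $\mu,C$ be the moments at $(t,s)$, and let $\mu^+,C^+$ be the moments at $((1+h)t,(1+h)s+u)$. If $h\sqrt{d+1}+\|u\|_C\le\rho\le1/2$, then*

$$(1-\rho)^2C\preceq C^+\preceq(1-\rho)^{-2}C,\qquad \|\mu^+-\mu-Cu\|_{C^{-1}}\le h\sqrt{d+1}+2\rho^2.$$

**Proof.** The function $\theta\mapsto\log\int_K\exp\langle\theta,z\rangle\,dz$ has gradient $\bar z$ and Hessian $\Sigma$, and the bound on third moments says that it is self-concordant. The change in the parameter is $\Delta\theta=h\theta+(u,0)$, so (2.3) gives $\|\Delta\theta\|_\Sigma\le\rho$. By [19, Theorem 2.1.1], for $0\le\tau\le1$ the Hessian at $\theta+\tau\Delta\theta$ lies between $(1-\tau\rho)^2\Sigma$ and $(1-\tau\rho)^{-2}\Sigma$. This proves the first claim, and integration over $\tau$ yields

$$\|\bar z^+-\bar z-\Sigma\Delta\theta\|_{\Sigma^{-1}}\le\frac{\rho^2}{1-\rho}\le2\rho^2.$$

The first $d$ components of $\Sigma(u,0)$ are $Cu$, while $\|h\Sigma\theta\|_{\Sigma^{-1}}\le h\sqrt{d+1}$. The second claim now follows from (2.2). ■

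We next show that a point is nearly optimal if each of its blocks, taken separately, is close to the corresponding mean.

**Lemma 2.2** *Let $t>0$ and $x\in E[-s]$. If $\|x_i-\mu_i\|_{C_i^{-1}}\le1/e$ for all $i$, where the moments are taken at $(t,s_i)$, then*

$$f(x)-\min_\Omega f\le\frac{2(d+1)m}{t}.$$

**Proof.** By (2.2) and (2.4), there is a point $z=(x_i,w)$ in $K$ with $\|z-\bar z\|_{\Sigma^{-1}}\le1$. For any $y\in\Omega$, inequalities (2.3) give

$$tf_i(x_i)-\langle s_i,x_i\rangle\le-\langle\theta,z\rangle\le-\langle\theta,\bar z\rangle+\sqrt{d+1}\le tf_i(y_i)-\langle s_i,y_i\rangle+2(d+1).$$

We sum over $i$ and use $\langle s,y-x\rangle\ge0$. ■

## 3 Newton Steps

The usual analysis of a path-following method bounds the Euclidean norm of all $m$ deviations from the path. It therefore needs each mean to an accuracy of order $m^{-1/2}$, which is too expensive here. We bound the deviations separately, as in the robust path-following methods of Cohen, Lee, and Song [5] and Lee, Song, and Zhang [14]. Those methods use an exponential potential function. We instead give each element a correction proportional to the size of its previous step, and this makes a fixed accuracy sufficient.

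An estimate $(\hat\mu,\hat C)$ of the moments $(\mu,C)$ is *$\xi$-accurate* if

$$\|\hat\mu-\mu\|_{C^{-1}}\le\xi,\qquad(1-\xi)C\preceq\hat C\preceq(1+\xi)C.$$

The constants in the algorithm are

$$\eta=\frac1{200},\qquad\omega=\frac{\eta}{4\sqrt m},\qquad h=\frac{\omega}{\sqrt{d+1}}.$$

The starting point requires no evaluations. Let $\phi$ be the convex conjugate of $s\mapsto\log\int_X\exp\langle s,y\rangle\,dy$. This function is smooth in the interior of $X$ and tends to infinity at the boundary, and $\nabla\phi$ is the inverse of $s\mapsto\mu_i(0,s)$; see [3]. Let $x$ minimize $\sum_i\phi(x_i)$ on $\Omega$, and set $s_i=\nabla\phi(x_i)$. Then $x\in E[-s]$ and $x_i=\mu_i(0,s_i)$. We start from this pair, with $t=\eta$ and $r_i=0$ for all $i$.

The known moments at $t=0$ are $2\eta$-accurate estimates of the moments $(\mu_i,C_i)$ at $t=\eta$. Indeed, since $0\le f_i\le1$, the ratio $p_0/p_\eta$ of the two densities lies in $[e^{-\eta},e^\eta]$. A variance is a minimum of mean squared deviations, so variances under the two densities agree within the same factors. Moreover, if $Y$ has density $p_\eta$, then

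$$\langle v,x_i-\mu_i\rangle=\mathbb E\Big[\Big(\frac{p_0(Y)}{p_\eta(Y)}-1\Big)\langle v,Y-\mu_i\rangle\Big]\le(e^\eta-1)\|v\|_{C_i}.$$

Algorithm 3.1 lists the steps of an iteration. The set $\Omega$ enters only through a strictly convex quadratic subproblem with a block diagonal Hessian matrix.

> While $t<2(d+1)m/\epsilon$:
>
> 1. Obtain $\eta$-accurate estimates $(\hat\mu_i,\hat C_i)$ at $(t,s_i)$, and set $B_i=\hat C_i^{-1}$.
> 2. Set $\delta_i=\lambda_i(x_i-\hat\mu_i)$, with the largest $\lambda_i\in[0,1]$ for which $\|\delta_i\|_{B_i}\le2r_i$.
> 3. Let $x^+$ minimize $(1+h)\langle s,y\rangle+\frac12\sum_i\|y_i-x_i+\delta_i\|_{B_i}^2$ over $y\in\Omega$.
> 4. Set $u_i=B_i(x_i^+-x_i+\delta_i)$ and $\ell_i=\|u_i\|_{\hat C_i}$.
> 5. Continue with $x^+$, $\ s^+=(1+h)s+u$, $\ t^+=(1+h)t$, and $r_i^+=2\omega+\ell_i/4$.

Algorithm 3.1: A Newton method with estimated moments.

**Theorem 3.1** *Let $0<\epsilon\le1/2$. Every iterate of Algorithm 3.1 satisfies*

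$$x\in E[-s],\qquad\|r\|\le\eta,\qquad\|x_i-\mu_i\|_{C_i^{-1}}\le5\eta+r_i,\quad1\le i\le m. \tag{3.1}$$

*The algorithm stops after $O(\sqrt{dm}\,\log(dm/\epsilon))$ iterations at a point $x\in\Omega$ with $f(x)\le\min_\Omega f+\epsilon$.*

**Proof.** We have verified (3.1) at the starting point. Assume that it holds at the current iterate.

The gradient of the subproblem at $x^+$ is $s^+$, so $x^+\in E[-s^+]$. Adding the inequalities $\langle s^+,x-x^+\rangle\ge0$ and $(1+h)\langle s,x^+-x\rangle\ge0$ gives $\langle u,x^+-x\rangle\le0$. Since $x_i^+-x_i=\hat C_iu_i-\delta_i$,

$$\sum_i\ell_i^2\le\sum_i\langle u_i,\delta_i\rangle\le2\sum_ir_i\ell_i.$$

Hence

$$\|\ell\|\le2\eta, \tag{3.2}$$

and $\|r^+\|\le2\omega\sqrt m+\eta/2=\eta$.

For the last condition in (3.1) we fix an element and omit its index. Let $a=\|x-\mu\|_{C^{-1}}$. We first claim that

$$\|x-\mu-\delta\|_{C^{-1}}\le5\eta. \tag{3.3}$$

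Since $x-\mu-\delta=(1-\lambda)(x-\mu)+\lambda(\hat\mu-\mu)$, the left side is at most $(1-\lambda)a+\lambda\eta$. This proves the claim if $a\le5\eta$ or $\lambda=1$. In the remaining case the constraint on $\lambda$ is active and $a+\eta\le\frac32(a-\eta)$, so

$$2r=\lambda\|x-\hat\mu\|_B\le\lambda(1-\eta)^{-1/2}(a+\eta)\le2\lambda(a-\eta).$$

Thus $(1-\lambda)a+\lambda\eta\le a-r\le5\eta$, and (3.3) holds.

Now set

$$\rho=\omega+2\ell. \tag{3.4}$$

We have $\omega+\|u\|_C\le\rho$, and (3.2) gives $\rho\le5\eta$. We apply (3.3) and Lemma 2.1 to the identity

$$x^+-\mu^+=(x-\mu-\delta)+(\hat C-C)u-(\mu^+-\mu-Cu)$$

and obtain

$$\|x^+-\mu^+\|_{C^{-1}}\le5\eta+\eta\rho+\omega+2\rho^2\le5\eta+\omega+11\eta\rho.$$

The right side is at most $6\eta$. By Lemma 2.1, replacing $C$ with $C^+$ increases the norm by at most the factor $(1-\rho)^{-1}\le1+2\rho$. Since $23\eta\le1/8$,

$$\|x^+-\mu^+\|_{(C^+)^{-1}}\le5\eta+\omega+23\eta\rho\le5\eta+2\omega+\ell/4=5\eta+r^+.$$

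This completes the induction.

The deviations in (3.1) are at most $6\eta<1/e$, so Lemma 2.2 gives the accuracy of the final iterate. The bound on the number of iterations holds because $t$ starts at $\eta$ and is multiplied by $1+h$ at each iteration. ■

The proof uses only the monotonicity of the normal cone of $\Omega$. The active constraints may change arbitrarily between iterations, and degeneracy plays no role.

## 4 Implementation Issues

It remains to compute the estimates in Algorithm 3.1. An old estimate supplies coordinates in which the density is well scaled, and in these coordinates a fixed quadrature rule is adequate.

**Lemma 4.1** *There is a constant $\kappa_d$, depending only on $d$, such that an $\eta/2$-accurate estimate of the moments of (2.1) can be computed deterministically from a $1/10$-accurate estimate and at most $\kappa_d$ values of $f_i$.*

**Proof.** Make the change of variables $y\mapsto\hat C^{-1/2}(y-\hat\mu)$. The new density $p$ is log-concave, its mean has norm at most $1$, and its covariance matrix lies between $I/2$ and $2I$. Log-concave densities with mean zero and identity covariance have a common exponentially decaying envelope in each dimension [13]. Hence $p(y)\le A\exp(-a\|y\|)$, where $A$ and $a>0$ depend only on $d$.

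Let $\varphi$ be a monomial of degree at most two. We approximate $\int\varphi p$ by the midpoint rule on $[-L,L]^d$ with $G^d$ congruent cells. The envelope shows that the integral outside this cube tends to zero as $L\to\infty$, uniformly in $p$. Inside the cube we write

$$p=\int_0^A\mathbf 1_{\{p>\tau\}}\,d\tau.$$

Each set $\{p>\tau\}$ is convex, so its boundary meets $O(G^{d-1})$ cells, with a constant that depends only on $d$. On any other cell $\varphi\mathbf 1_{\{p>\tau\}}$ is either $\varphi$ or zero. The error of the rule on the cube is therefore $O(1/G)$, with a constant that depends only on $d$ and $L$.

We can thus choose $L$ and then $G$, depending only on $d$, so that the computed mean and covariance are $\eta/2$-accurate. The moments are computed from ratios of these sums, so the normalizing constant of (2.1) is not needed. Each node in $X$ requires one value of $f_i$, and the other nodes contribute zero. ■

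We recompute an estimate only when its accuracy can no longer be guaranteed. This gives our first main result.

**Theorem 4.2** *Let $d$ be fixed and $0<\epsilon\le1/2$. There is a deterministic method that, for every problem (1.1), finds $x\in\Omega$ with $f(x)\le\min_\Omega f+\epsilon$ from element values alone. It uses*

$$O\big(\sqrt m\,\log(m/\epsilon)\big)\ \text{rounds}\qquad\text{and}\qquad O\big(m\log(m/\epsilon)\big)\ \text{element values},$$

*where the constants depend only on $d$.*

**Proof.** Consider one element during one iteration, and let $\rho\le1/40$ be given by (3.4). We claim that an estimate that is $\xi$-accurate before the step, with $\xi\le\eta$, is $(\xi+3\rho)$-accurate after the step. Lemma 2.1 gives $\|\mu^+-\mu\|_{C^{-1}}\le\rho+2\rho^2$, and the claim follows from

$$\frac{\xi+\rho+2\rho^2}{1-\rho}\le\xi+3\rho,\qquad\frac{1+\xi}{(1-\rho)^2}\le1+\xi+3\rho,\qquad(1-\xi)(1-\rho)^2\ge1-\xi-3\rho.$$

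We keep an estimate and an accuracy bound $\xi_i$ for each element. Initially we use the moments at $t=0$, with $\xi_i=2\eta$. If $\xi_i>\eta$ at the start of an iteration, we apply Lemma 4.1 and reset $\xi_i$ to $\eta/2$. After the step we add $3\rho_i$ to $\xi_i$. Lemma 4.1 is always applicable because $\xi_i\le16\eta<1/10$.

Let $N$ be the number of iterations. The elements are treated simultaneously, so the method uses at most $\kappa_dN$ rounds. Inequality (3.2) shows that in each iteration

$$\sum_i\rho_i\le m\omega+2\sqrt m\,\|\ell\|\le5\eta\sqrt m.$$

Between two recomputations for element $i$, the bound $\xi_i$ increases by more than $\eta/2$. Hence there are at most $m+30\sqrt m\,N$ recomputations. Both claims now follow from Theorem 3.1. ■

For fixed $d$, Theorem 4.2 keeps the nearly linear total of Dong et al. [8] and arranges the evaluations in about $\sqrt m$ rounds. Their dependence on $d$ is much better than ours, since the quadrature rule has at least exponentially many nodes. For larger elements it would be natural to estimate the moments by sampling [16].

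## 5 Exposing Vertices

We now construct the feasible set for the lower bound. A vertex will be described by a sequence of keys, and the objective function will disclose a key only to a method that knows the preceding key. The difficulty is convexity. A method may average incorrect vertices so that the error in one is canceled by the others. We limit this cancellation by placing the keys on a tree.

Let $d\ge3$, let $q$ be a power of two, and let $H\ge1$, $D\ge2$, and $k\ge1$ be integers. A *key* is a polynomial of degree less than $D$ over the field $\mathbb F_q$. There are $q^D$ keys, and two distinct keys agree at fewer than $D$ points of the extension field $\mathbb F_{q^k}$.

The nodes of the tree are the strings over $\mathbb F_q$ of length at most $H$, and the children of $\nu$ are the strings $\nu a$ with $a\in\mathbb F_q$. We list the nodes as $\nu_0,\dots,\nu_R$ in depth-first preorder. Thus $\nu_0$ is the root, each subtree is a consecutive part of the list that begins with its own root, and $q^H\le R\le2q^H$. We denote by $\nu^-$ the node that precedes $\nu$ in the list.

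An *assignment* $\sigma$ places a key $\sigma_\nu$ at each node, with the zero polynomial at the root. It also gives each node a *label*. The label of the root is the empty string, and

$$\lambda_\sigma(\nu a)=\big(\lambda_\sigma(\nu),\sigma_\nu(a)\big).$$

Given assignments $\sigma$ and $\tau$, we call $\nu$ *aligned* if $\lambda_\sigma(\nu)=\lambda_\tau(\nu)$. An aligned node is a *match* if $\sigma_\nu=\tau_\nu$, and a *split* otherwise. A split $\nu$ is *fresh* if $\sigma_{\nu^-}=\tau_{\nu^-}$.

**Lemma 5.1** *If $\sigma\ne\tau$, then the number $F$ of fresh splits is at least one, and the total number of splits is at most $HqD^HF$.*

**Proof.** Let $\pi$ be a match whose subtree contains a node with unequal keys, and let $\nu$ be the first such node in this subtree. Then $\nu\ne\pi$. The keys agree at every node on the path from $\pi$ to the parent of $\nu$, so $\nu$ is aligned. The node $\nu^-$ also lies in the subtree, so its keys agree. Hence $\nu$ is a fresh split.

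The root is a match, and thus $F\ge1$. Since a node has at most $H$ proper ancestors, the argument also shows that at most $HF$ matches have a split among their descendants.

All ancestors of an aligned node are aligned. We charge each split to its nearest ancestor that is a match; the nodes in between are then splits. A match has at most $q$ children. A split $\nu$ has fewer than $D$ aligned children, because $\nu a$ is aligned only if $\sigma_\nu(a)=\tau_\nu(a)$. Each match is therefore charged at most $q(1+D+\dots+D^{H-1})\le qD^H$ times. ■

We will keep $H$ and $D$ fixed as $q$ increases. The ratio in Lemma 5.1 is then of order $q$, although the tree has about $q^H$ nodes.

The elements are indexed by the tuples

$$i=(\nu,\lambda,z,w,j,b),\qquad\nu\ne\nu_0,\quad\lambda\in\mathbb F_q^{|\nu|},\quad z,w\in\mathbb F_{q^k},\quad0\le j<D,\quad b\in\mathbb F_q,$$

where $|\nu|$ is the length of $\nu$. The number of elements is

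$$m_0=Dq^{2k+1}\sum_{a=1}^Hq^{2a}\le2Dq^{2H+2k+1}. \tag{5.1}$$

Consider the elements with $\lambda=\lambda_\sigma(\nu)$ and $w=\sigma_{\nu^-}(z)$. We say that $\sigma$ *uses* such an element if $b$ is the $j$th coefficient of $\sigma_\nu$, and that $\sigma$ *blocks* it otherwise. In both cases we write $g(\sigma,i)=\sigma_{\nu^-}$. All other elements are neither used nor blocked. The use of graphs of polynomials as sets with small intersections goes back to Kautz and Singleton [12].

We also need a direction for each key. Let $\Gamma=\lceil q^{D/(d-2)}\rceil$. The unit vectors

$$\Big(p,\sqrt{1-\|p\|^2}\Big)\in\mathbb R^{d-1},\qquad p\in\frac1{\Gamma\sqrt d}\{0,\dots,\Gamma-1\}^{d-2},$$

are at mutual distance at least $1/(\Gamma\sqrt d)$, and there are at least $q^D$ of them. We give each key $g$ its own vector $u_g$ from this set, and put $\alpha=1/(8d\Gamma^2)$.

Write points of $\mathbb R^d$ as $y=(y_0,\bar y)$ with $y_0\in\mathbb R$. We say that $y$ *aims at* $g$ if

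$$\langle u_g,\bar y\rangle>(1-\alpha)\|\bar y\|.$$

In this case the distance from $\bar y/\|\bar y\|$ to $u_g$ is less than $\sqrt{2\alpha}=1/(2\Gamma\sqrt d)$. Hence a point aims at no more than one key.

Define $x^\sigma$ by setting $x_i^\sigma=\frac12(1,u_{g(\sigma,i)})$ if $\sigma$ uses $i$, and $x_i^\sigma=0$ otherwise. The feasible set is

$$\Omega=\operatorname{conv}\{x^\sigma:\sigma\text{ is an assignment}\}. \tag{5.2}$$

We show that $x^\sigma$ is the only minimizer on $\Omega$ of the linear function

$$\Phi_\sigma(x)=\sum_{i\text{ blocked by }\sigma}L_{g(\sigma,i)}(x_i),\qquad L_g(y)=\langle u_g,\bar y\rangle-(1-\alpha)y_0.$$

**Theorem 5.2** *Assume that*

$$\alpha q^k\ge4HqD^{H+2}. \tag{5.3}$$

*Then $\Phi_\sigma(x^\sigma)=0$, and $\Phi_\sigma(x^\tau)\ge1$ for every $\tau\ne\sigma$.*

**Proof.** Only elements that are blocked by $\sigma$ and used by $\tau$ contribute to $\Phi_\sigma(x^\tau)$. At the node $\nu$ of such an element the labels agree and the keys differ, so $\nu$ is a split. In particular, $\Phi_\sigma(x^\sigma)=0$.

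At a split $\nu$ there is one such element for each pair $(z,j)$ for which $\sigma_{\nu^-}(z)=\tau_{\nu^-}(z)$ and the $j$th coefficients of $\sigma_\nu$ and $\tau_\nu$ differ. If the split is fresh, there are at least $q^k$ pairs. The two directions coincide, so each pair contributes $\alpha/2$. If the split is not fresh, there are at most $D^2$ pairs, and each contributes at least $-1$. Lemma 5.1 and (5.3) give

$$\Phi_\sigma(x^\tau)\ge F\big(\tfrac12\alpha q^k-HqD^{H+2}\big)\ge1.\qquad■$$

## 6 Lower Bounds

We prove the lower bound for methods with much more information than we used in Theorem 4.2. The elements in this section are infinitely differentiable and strongly convex. A *query* to element $i$ is a proper closed convex function $\psi:X\to\mathbb R\cup\{+\infty\}$. The answer is the minimizer $y$ of $f_i+\psi$ on $X$, together with the value and all derivatives of $f_i$ at $y$.

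If $\psi$ is the indicator function of a point, a query is an evaluation. Linear and quadratic choices of $\psi$ give the subproblems of Lagrangian decomposition and of proximal splitting methods. We also allow several queries to each element in a round. The queries may depend in any way on $\Omega$, on earlier rounds, and on random choices.

**Theorem 6.1** *Let $d\ge7$, $\beta\ge0$, and*

$$0<\gamma<\frac12-\frac{2(1+\beta)}{d-2}.$$

*For all sufficiently large $m$ there is a polytope $\Omega$ in the interior of $X^m$ with the following property. Suppose that a randomized method uses at most $m^\gamma$ rounds, with at most $m^\beta$ queries to each element in each round. Then there are infinitely differentiable, strongly convex elements $f_i:X\to[0,1]$ for which the method returns a point $x\in\Omega$ with*

$$f(x)-\min_\Omega f<\frac1{16\sqrt d} \tag{6.1}$$

*with probability at most $1/10$.*

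**Proof.** We first choose the parameters of Section 5. For a positive integer $M$ let

$$D=\lceil(1+\beta)M\rceil+1,\qquad k=\Big\lceil\frac{2D}{d-2}\Big\rceil+2,\qquad H=\lfloor M/2\rfloor-k-1.$$

As $M$ increases, $H/M$ tends to $1/2-2(1+\beta)/(d-2)$. We fix $M$ so that $H>\gamma M$, and let $q$ be the power of two with $q^M\le m<(2q)^M$. Thus $q$ grows with $m$, while $M$, $D$, $k$, and $H$ remain fixed.

Since $\Gamma\le2q^{D/(d-2)}$, we have $\alpha q^k\ge q^2/(32d)$, so (5.3) holds for large $m$. Since $2H+2k+2\le M$, inequality (5.1) gives $m_0\le m$ for large $m$. We add $m-m_0$ elements that are never used or blocked, and define $\Omega$ by (5.2). Finally, $R\ge q^H$ and $H>\gamma M$ imply that $m^\gamma\le R-1$ for large $m$.

We next define the objective functions. Let $\zeta=1/(16m)$ and

$$P(y)=\max\{0,\|\bar y\|-y_0\},\qquad P_g(y)=\max\{P(y),L_g(y)-\zeta\}.$$

These functions are convex and nonnegative, vanish at the origin, and have Lipschitz constant at most $2$. Let $\chi$ be an infinitely differentiable probability density supported in the ball of radius $\zeta/8$ about the origin. For $Q=P$ or $Q=P_g$, define

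$$\widetilde Q(y)=\frac1{4\sqrt d}\Big((Q*\chi)(y)+\frac\zeta d\|y\|^2\Big).$$

This function is nonnegative, infinitely differentiable, and strongly convex, and on $X$ it satisfies

$$Q-\zeta\le4\sqrt d\,\widetilde Q\le Q+2\zeta. \tag{6.2}$$

In particular, $\widetilde Q\le1$ on $X$. The objective function $f^\sigma$ has the element $\widetilde P_{g(\sigma,i)}$ if $\sigma$ blocks $i$, and the element $\widetilde P$ otherwise.

We need two properties of these functions. The first is that an approximate solution identifies $\sigma$. Before smoothing, every element vanishes at $x^\sigma$, so (6.2) gives $4\sqrt d\,f^\sigma(x^\sigma)\le2m\zeta$. Keeping only the blocked elements gives $4\sqrt d\,f^\sigma(x)\ge\Phi_\sigma(x)-2m\zeta$. Hence, for $x\in\Omega$,

$$4\sqrt d\,\big(f^\sigma(x)-\min_\Omega f^\sigma\big)\ge\Phi_\sigma(x)-\tfrac14.$$

Thus (6.1) implies that $\Phi_\sigma(x)<1/2$. By Theorem 5.2, every representation of $x$ as a convex combination of the points $x^\tau$ then gives $x^\sigma$ a weight greater than $1/2$.

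The second property is that a blocked element can be detected only with the right key. If $y$ does not aim at $g$, then

$$L_g(y)\le(1-\alpha)(\|\bar y\|-y_0)\le P(y).$$

The function $L_g-P$ has Lipschitz constant at most $4$. Hence $P_g=P$ within distance $\zeta/4$ of $y$, and $\widetilde P_g=\widetilde P$ within distance $\zeta/8$. We say that a query $\psi$ aims at $g$ if the minimizer of $\widetilde P+\psi$ does. If it does not, this minimizer is a local minimizer of $\widetilde P_g+\psi$, and therefore its unique minimizer. The query then has the same answer for $\widetilde P_g$ and for $\widetilde P$.

Now fix a deterministic method, and choose the keys at $\nu_1,\dots,\nu_R$ independently and uniformly. We compare the run on $f^\sigma$ with a simulated run, as is usual in parallel lower bounds [17, 4]. In round $t$ of the simulated run, queries to the elements at $\nu_1,\dots,\nu_t$ are answered correctly, and all other queries are answered as if the element were $\widetilde P$. The elements at $\nu_1,\dots,\nu_t$ depend only on the keys at these nodes. Hence the simulated queries of round $t$ depend only on the keys at $\nu_1,\dots,\nu_{t-1}$.

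By the second property, the two runs coincide unless, for some $1\le t<r\le R$, a simulated query of round $t$ goes to a blocked element at $\nu_r$ and aims at the key of $\nu_{r-1}$.

Fix $t$ and $r$, and condition on the keys at $\nu_1,\dots,\nu_{r-2}$. This fixes the queries of round $t$. It also fixes all but possibly the last symbol of the label of $\nu_r$, because every proper ancestor of $\nu_r$ other than its parent precedes $\nu_{r-1}$. The blocked elements at $\nu_r$ thus lie in a fixed set of at most $Dq^{2k+2}$ elements. Each query aims at no more than one key, and the key of $\nu_{r-1}$ is still uniform. Summing over $t$ and $r$, we find that the runs differ with probability at most

$$R^2Dq^{2k+2}m^\beta q^{-D}\le4Dq^M(2q)^{\beta M}q^{-D}\le\frac{4D\,2^{\beta M}}q. \tag{6.3}$$

The method uses at most $R-1$ rounds, so the output of the simulated run is independent of the key at $\nu_R$. If this output lies in $\Omega$, fix a representation of it as a convex combination of the points $x^\tau$. At most one assignment has weight greater than $1/2$, and it equals $\sigma$ with probability at most $q^{-D}$. The first property and (6.3) show that the method achieves (6.1) with probability $O(1/q)$, which is at most $1/10$ for large $m$.

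This bound is uniform over deterministic methods, so it holds on average over $\sigma$ for a randomized method. It therefore holds for at least one $\sigma$. ■

The polytope in this result has exponentially many vertices, but it has a compact description. The blocks of $x^\sigma$ at $\nu_r$ depend only on the keys at $\nu_r$, at $\nu_{r-1}$, and at the ancestors of $\nu_{r-1}$. Hence $\Omega$ is a linear image of the set of unit flows in a layered network whose $r$th layer records the keys at $\nu_r$ and its ancestors. This network has at most $Rq^{D(H+1)}$ arcs, which is polynomial in $m$ for fixed $d$, $\beta$, and $\gamma$.

Theorem 6.1 applies to the trust region method of Lin and Moré [15] for linearly-constrained problems. An iteration of that method needs one round, since the Cauchy step, the projected searches, and the preconditioner use only $\Omega$ and the derivatives already computed. Their strong second-order condition holds because $f^\sigma$ is strongly convex. Even so, a fixed accuracy may require on the order of $m^\gamma$ iterations. This is consistent with their local theory, since the curvature bounds of our elements depend on $m$.

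Combining Theorem 4.2 with the case $\beta=0$ of Theorem 6.1 gives the following result.

**Corollary 6.2** *For $d\ge7$, let $\theta_d$ be the infimum of the exponents $\theta$ for which some randomized method solves every problem (1.1) to accuracy $\epsilon$, with probability at least $1/2$, in a number of rounds bounded by $m^\theta$ times a polynomial in $\log(m/\epsilon)$. Then*

$$\frac12-\frac2{d-2}\le\theta_d\le\frac12.$$

Theorem 6.1 also shows that the limit $1/2$ is unchanged if a round may contain any fixed polynomial number of evaluations of each element. Two questions remain open. One is the exact exponent for fixed $d$, especially for $d\le6$, where our lower bound gives no information. The other is whether fewer than about $\sqrt m$ rounds suffice for the bound-constrained problem (1.2) when the matrices $U_i$ only select variables.

## References

[1] J. Abernethy and E. Hazan, *Faster convex optimization: Simulated annealing with an efficient universal barrier*, in Proceedings of the 33rd International Conference on Machine Learning, 2016.

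[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Programming, 178 (2019), pp. 327–360.

[3] S. Bubeck and R. Eldan, *The entropic barrier: Exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res., 44 (2019), pp. 264–276.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, in Advances in Neural Information Processing Systems 32, 2019. arXiv:1906.10655.

[5] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021), Article 3.

[6] A. R. Conn, N. I. M. Gould, and P. L. Toint, *LANCELOT*, Springer Series in Computational Mathematics 17, Springer-Verlag, 1992.

[7] J. Diakonikolas and C. Guzmán, *Lower bounds for parallel and randomized convex optimization*, J. Mach. Learn. Res., 21 (2020). arXiv:1811.01903.

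[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, in Advances in Neural Information Processing Systems 35, 2022. arXiv:2208.03811.

[9] M. Fradelizi, M. Madiman, and L. Wang, *Optimal concentration of information content for log-concave densities*, in High Dimensional Probability VII, Birkhäuser, 2016, pp. 45–60.

[10] A. Griewank and P. L. Toint, *On the unconstrained optimization of partially separable functions*, in Nonlinear Optimization 1981, M. J. D. Powell, ed., Academic Press, 1982, pp. 301–312.

[11] A. T. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Math. Oper. Res., 31 (2006), pp. 253–266.

[12] W. H. Kautz and R. C. Singleton, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory, 10 (1964), pp. 363–377.

[13] A. K. H. Kim and R. J. Samworth, *Global rates of convergence in log-concave density estimation*, Ann. Statist., 44 (2016), pp. 2756–2779.

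[14] Y. T. Lee, Z. Song, and Q. Zhang, *Solving empirical risk minimization in the current matrix multiplication time*, in Proceedings of the 32nd Conference on Learning Theory, 2019.

[15] C.-J. Lin and J. J. Moré, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999), pp. 1100–1127.

[16] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[17] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[20] G. Zhao, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Math. Programming, 90 (2001), pp. 507–536.
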